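# Escaping Strict Saddle Points of Empirical Risk Privately with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu showed that $\tilde O(p/(\alpha^{1.75}\epsilon))$ samples suffice to privately find an $\alpha$-second-order stationary point of a non-convex empirical risk in dimension $p$. Later work obtained $\tilde O(\sqrt p/(\alpha^{1.5}\epsilon))$ and, in exponential time on bounded domains, $\tilde O(p^{2/3}/(\alpha\epsilon))$. Under the assumptions of Wang and Xu, we prove the bound $\tilde O((\sqrt{p(k+1)}+\mathcal H)/(\alpha\epsilon))$. Here $k$ bounds the number of nearly flat directions at a solution, and $\mathcal H$ measures how fast solutions multiply as the tolerance is relaxed. For risks that are strict saddle at scale $\alpha$, with any number of nondegenerate local minima, this is $\tilde O(\sqrt p/(\alpha\epsilon))$, which is optimal up to logarithmic factors. The method is not computationally efficient. We also give a polynomial-time version that attains the same bound in high dimension when there are few local minima.

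**Keywords:** Differential Privacy · Empirical Risk Minimization · Strict Saddle Functions

## 1 Introduction

A trained model can expose the records it was fitted to. Differential privacy (DP) limits this exposure, and its cost is commonly studied through the following problem.

**Definition 1 (DP-ERM).** *For a dataset $D=(x_1,\dots,x_n)\in\mathcal X^n$ and a loss $\ell$, DP-ERM asks for a differentially private approximate solution of*
$$\min_{w\in\mathbb R^p}L(w,D),\qquad L(w,D)=\frac1n\sum_{i=1}^n\ell(w,x_i).\tag{1}$$

For non-convex losses, the usual target is an $\alpha$-second-order stationary point ($\alpha$-SOSP). This target is motivated by strict saddle functions, for which such a point is close to a local minimum [13, 14].

Wang and Xu [22, Theorem 2] find an $O(\alpha)$-SOSP with $\tilde O(p/(\alpha^{1.75}\epsilon))$ samples, and they ask for the optimal sample complexity. The best bounds we know of are $\tilde O(\sqrt p/(\alpha^{1.5}\epsilon))$ [11] and $\tilde O(p^{2/3}/(\alpha\epsilon))$ [16]. The lower bound from convex losses is $\Omega(\sqrt p/(\alpha\epsilon))$ [1]. Both upper bounds spend privacy on every step of a non-convex descent, although only its last point is needed. The strict saddle property does not remove this cost, since it says nothing about the length of the descent.

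**Our Contributions.** We propose Differentially Private Flattening and Sampling (DP-FS), whose cost depends on the set of solutions instead of on a path to that set.

1. With no assumption beyond those of [22], DP-FS needs $\tilde O((\sqrt{p(k+1)}+\mathcal H)/(\alpha\epsilon))$ samples, for instance parameters $k$ and $\mathcal H$ defined in Section 4 (Theorem 2).
2. For risks that are strict saddle at scale $\alpha$, with at most $k$ flat directions at their minima, this is $\tilde O(\sqrt{p(k+1)}/(\alpha\epsilon))$. It depends neither on the number of minima nor on the initial gap (Corollary 1). For constant $k$ it matches the lower bound up to logarithms, which answers the question of [22] for this class.
3. For such risks with $k=0$ and at most $N$ local minima, a stochastic version runs in polynomial time and needs $\tilde O(\sqrt p/(\alpha\epsilon)+N/(\alpha^3\epsilon))$ samples (Theorem 4).

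The improvement over [11, 16] is instance dependent. For an arbitrary risk our bound is $\tilde O(p/(\alpha\epsilon))$, which improves on [22] but is also attainable by the exponential mechanism. We do not close the worst-case gap.

Throughout, $\tilde O$ hides logarithmic factors. Proofs are in the Supplementary Material.

## 2 Related Work

For first-order stationary points, Arora et al. [1] proved the upper bound $\tilde O(\sqrt p/(\alpha^{1.5}\epsilon))$ and the lower bound above. The lower bound is attained, up to logarithms, for convex losses [1] and for quasar-convex and Kurdyka–Łojasiewicz losses [16] (see also [18]). These conditions exclude saddle points and non-global minima in the region where they hold. Our condition allows both.

Private SOSPs were introduced in [21] and studied further in [22, 12]. Ganesh et al. [11] gave the bound $\tilde O(\sqrt p/(\alpha^{1.5}\epsilon))$, and Liu and Talwar [15] later corrected an issue in their saddle-escape procedure. Recent work [23] still reports this rate as the best known for empirical risk. The bound $\tilde O(p^{2/3}/(\alpha\epsilon))$ of Lowy, Ullman and Wright [16] takes exponential time and needs a known set of constant diameter containing a near-minimizer.

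Our method builds on the exponential mechanism [17], propose-test-release [7], and their combination through a volume-ratio test [4]. Upper envelopes of densities appear in [3]. Our flattening lemma is a form of the determining-modes argument from dissipative dynamics [10]. The final stage adapts localization [9] and recursive regularization [1], and the stochastic version uses subsample-and-aggregate [19, 20]. The new ingredient is a stable map that compresses each part of the solution set to metric entropy $\tilde O(k)$, together with the privacy analysis of a Gaussian envelope over its image.

## 3 Preliminaries

Norms are Euclidean or spectral, and $B(w,t)$ is a closed ball.

### 3.1 Differential Privacy

**Definition 2.** *A distribution $P$ is $(\epsilon,\delta)$-close to $P'$ if $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. An algorithm is $(\epsilon,\delta)$-DP if its output on $D$ is $(\epsilon,\delta)$-close to its output on $D'$ whenever $D$ and $D'$ are neighbors, that is, differ in one record.*

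**Lemma 1 ([8, 5]).** *The following hold for each fixed pair of datasets.*

1. *Closeness parameters add under adaptive composition.*
2. *Adding $\mathrm{Lap}(1/\epsilon)$ to values that differ by at most $1$ gives $(\epsilon,0)$-close outputs.*
3. *Suppose noise $\mathcal N(0,\sigma_i^2I_p)$ is added to adaptively chosen vectors that differ by at most $s_i$. The outputs are $(\varphi+2\sqrt{\varphi\ln(1/\delta)},\delta)$-close, where $\varphi=\sum_i s_i^2/(2\sigma_i^2)$.*

We write $\phi_\sigma$ for the density of $\xi\sim\mathcal N(0,\sigma^2I_p)$ and use the standard bound
$$\Pr\big[\|\xi\|>\sigma\sqrt{3(p+t)}\big]\le e^{-t}.\tag{2}$$

### 3.2 Optimization

Write $F=L(\cdot,D)$. Let $\lambda_1(w)\le\dots\le\lambda_p(w)$ be the eigenvalues of $\nabla^2F(w)$, and set $\lambda_{p+1}=\infty$. The assumptions are those of [22].

**Assumption 1.** $F$ attains its minimum, and $F(w^0)-\min F\le\Delta$ for public $w^0$ and $\Delta$.

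**Assumption 2.** Each $\ell(\cdot,x)$ is $G$-Lipschitz and $M$-smooth, and has a $\rho$-Lipschitz Hessian.

**Definition 3.** *A point $w$ is an $\alpha$-SOSP if $\|\nabla F(w)\|\le\alpha$ and $\lambda_1(w)\ge-\sqrt{\rho\alpha}$. A $0$-SOSP is called exact.*

The next definition is a quantitative form of the strict saddle conditions in [13, 14].

**Definition 4.** *$F$ is $(\alpha,k)$-strict saddle if*

1. *every $\alpha$-SOSP $w$ has $\lambda_{k+1}(w)\ge\sqrt{\rho\alpha}$, and*
2. *every $(\alpha/5)$-SOSP $w$ is within $2\|\nabla F(w)\|/\sqrt{\rho\alpha}$ of an exact SOSP.*

For $k=0$, the first condition says that each point has a large gradient, a markedly negative eigenvalue, or a markedly positive definite Hessian. The second condition then follows from Lemma 3 below, applied on $B(w,\frac12\sqrt{\alpha/\rho})$. Taking $k>0$ allows manifolds of minima.

**Lemma 2.** *Under Assumption 2, $\|\nabla^2\ell(w,x)\|\le\sqrt{2G\rho}$.*

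**Lemma 3.** *Let $z$ and $z'$ minimize differentiable functions $f$ and $f'$ over a ball on which $f$ is $\mu$-strongly convex. Then $\|z-u\|\le\|\nabla f(u)\|/\mu$ for every $u$ in the ball, and $\|z-z'\|\le\|\nabla f(z')-\nabla f'(z')\|/\mu$.*

## 4 Methodology

We present DP-FS first and its stochastic version second.

### 4.1 Differentially Private Flattening and Sampling

The set of approximate SOSPs is $p$-dimensional, so the exponential mechanism pays a factor $p$ to select from it. We first apply a few proximal trust-region steps to each of its points. This shrinks every direction of substantial positive curvature and leaves at most $k$ directions. We then sample from the upper envelope of Gaussians centered at the resulting points. Locally, the privacy loss is a maximum of only $e^{\tilde O(k)}$ Gaussian variables. A final convex stage turns the sample into an SOSP.

Fix $0<\alpha\le G$, $0<\epsilon,\delta,\zeta\le1$, an integer $0\le k\le p$, and $h\ge0$. Put $\delta_0=\min\{\delta,\zeta\}/100$. Let $J$ be the least positive integer such that
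$$2^J\ge10^5(p+\Lambda)/\epsilon,\qquad\text{where }\Lambda=6kJ^2+\ln(1/\delta_0).$$
Thus $J$ is logarithmic. The other parameters are
$$r=\sqrt{\alpha/\rho},\quad\lambda=\rho r,\quad b=\frac r{100},\quad\gamma=\frac{\lambda}{400J},\quad a=\frac{\gamma^2}\rho,\quad R=r+\frac{2\Delta}a,$$
$$\kappa=\frac{3G}{na},\quad\beta=h+\Lambda,\quad\sigma=\frac b{10\sqrt{p+\Lambda}},\quad T=\Big\lceil\log_2\frac{2G}\alpha\Big\rceil.$$

Define the *defect* of a point and its sublevel sets by
$$\chi_D(w)=\max\Big\{\frac{\|\nabla F(w)\|}a,\ \frac{-\lambda_1(w)}\gamma,\ \frac{\lambda-\lambda_{k+1}(w)}\gamma\Big\},\qquad S_D(t)=\{w:\chi_D(w)\le t\}.\tag{3}$$
Points of small defect are approximate SOSPs with at most $k$ flat directions. We count them with the weight $\omega(w)=e^{-\|w-w^0\|/R}$, which keeps the count finite.

**Definition 5 (Crowding).** *Let $V_D(t)$ be the supremum of $\sum_{w\in U}\omega(w)$ over the sets $U\subseteq S_D(t)$ that are $b$-separated, meaning that all pairwise distances are at least $b$. The crowding of $D$ is*
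$$\mathcal H=\ln\big(V_D(5)/V_D(1)\big),$$
*with $\mathcal H=\infty$ if $S_D(1)$ is empty.*

For a ball $\mathcal B$, let
$$\mathrm{TR}(\mathcal B,\mu,y)=\arg\min_{u\in\mathcal B}\Big\{F(u)+\frac\mu2\|u-y\|^2\Big\}.\tag{4}$$
Our analysis uses (4) only when it is strongly convex, and any fixed rule may be used otherwise. For $w\in S_D(5)$, the *flattening map* is $\Phi_D(w)=z_J$, where
$$z_0=w,\qquad z_j=\mathrm{TR}\big(B(w,\gamma/\rho),\ \lambda/4,\ z_{j-1}\big).$$

**Algorithm 1 DP-FS**

1. **Test.** Let $q(D)$ be the largest integer $t\in[0,1/\kappa]$ with $0<V_D(4+t\kappa)\le e^hV_D(2-t\kappa)$, or $-1$ if there is none. Return $\perp$ if $q(D)+\mathrm{Lap}(4/\epsilon)\le\frac4\epsilon\ln\frac1{\delta_0}$.
2. **Sample.** Return $\perp$ if $S_D(4)$ is empty. Otherwise draw $y$ with density proportional to
$$f_D(y)=\sup_{w\in S_D(4)}\omega(w)\,e^{-\beta\chi_D(w)}\,\phi_\sigma(y-\Phi_D(w)).$$
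3. **Polish.** Set $y_0=y$. For $i=1,\dots,T$, let $\mu_i=2^i\lambda$ and
$$y_i=\mathrm{TR}(B(y,r/4),\mu_i,y_{i-1})+\xi_i,\qquad\xi_i\sim\mathcal N(0,\sigma_i^2I_p),\quad\sigma_i=\frac{\alpha}{400T\mu_i\sqrt{p+\ln(T/\delta_0)}}.$$
Return $y_T$.

For a sufficiently large absolute constant $C$, the sample size condition is
$$n\ \ge\ C\,\frac{G\,(J^2+T^2)}{\alpha\epsilon}\Big(\sqrt{p\Lambda}+\Lambda+h\Big).\tag{5}$$
Privacy holds on all datasets, whatever their solution sets look like.

**Theorem 1.** *Under Assumption 2 and (5), Algorithm 1 is $(\epsilon,\delta)$-DP.*

**Theorem 2.** *Under Assumptions 1 and 2 and (5), with probability at least $1-\zeta$, Algorithm 1 returns either $\perp$ or an $\alpha$-SOSP. If $\mathcal H\le h$, it returns an $\alpha$-SOSP with probability at least $1-\zeta$.*

Crowding is a ratio, so it can be small even when there are exponentially many minima.

**Corollary 1.** *Under Assumptions 1 and 2, the following hold.*

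1. *For $k=p$, every dataset has $\mathcal H\le3+p\ln(6pR/b)$. Hence $\tilde O(Gp/(\alpha\epsilon))$ samples always suffice.*
2. *If $F$ is $(\alpha,k)$-strict saddle, then $\mathcal H\le3kJ^2+1$. Hence $\tilde O\big(G\sqrt{p(k+1)}/(\alpha\epsilon)\big)$ samples suffice, with no dependence on $M$, $\rho$ or $\Delta$.*

The reduction from mean estimation used in [1] also applies to this class.

**Proposition 1.** *There are absolute constants $G,M,\rho,\Delta$ and a loss with the following property. For all sufficiently small $\alpha$, every dataset gives an $(\alpha,0)$-strict saddle risk with one minimum. For $\delta=o(1/n)$, any $(\epsilon,\delta)$-DP algorithm that finds an $\alpha$-SOSP with probability at least $3/4$ on every dataset needs $n=\Omega(\sqrt p/(\alpha\epsilon))$.*

*Remark 1.* With constant problem parameters and up to logarithms, the bounds for $(\alpha,k)$-strict saddle risks compare as follows.

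| Method | Samples | Polynomial time |
|---|---|---|
| Wang and Xu [22] | $p/(\alpha^{1.75}\epsilon)$ | yes |
| Ganesh et al. [11] | $\sqrt p/(\alpha^{1.5}\epsilon)$ | yes |
| Lowy et al. [16], bounded diameter | $p^{2/3}/(\alpha\epsilon)$ | no |
| Corollary 1 | $\sqrt{p(k+1)}/(\alpha\epsilon)$ | no |
| Theorem 4 ($k=0$, $N$ minima) | $\sqrt p/(\alpha\epsilon)+N/(\alpha^3\epsilon)$ | yes |
| Lower bound | $\sqrt p/(\alpha\epsilon)$ | |

Corollary 1 improves on all three earlier bounds when $k+1\ll\min\{1/\alpha,p^{1/3}\}$. If $F$ is $(\alpha_0,0)$-strict saddle with $\alpha_0\ge\alpha$, one could also run [11] to accuracy $\Theta(\alpha_0)$ and finish with a convex solver. That adds a term $\sqrt p/(\alpha_0^{1.5}\epsilon)$, which dominates when $\alpha_0\ll\alpha^{2/3}$. Corollary 1 removes this term.

### 4.2 Differentially Private Stochastic Flattening and Sampling

Algorithm 1 inspects the whole solution set. When $k=0$ and there are at most $N$ minima, we can replace that set by the outputs of a non-private stochastic solver. Each record affects few runs of the solver, so the runs can vote privately for a basin. Flattening on the full dataset then gives nearly the same point for all runs in that basin.

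Let $\mathcal A$ be a solver that draws at most $K$ independent uniform records and, with probability at least $2/3$, returns $w$ with $\|\nabla F(w)\|\le a$ and $\lambda_1(w)\ge-\gamma$. Under Assumptions 1 and 2 with constant parameters, [6, Theorem 4.1] provides a polynomial-time solver with $K=\tilde O(a^{-3}+\gamma^{-3})=\tilde O(\alpha^{-3})$. Set $k=0$, $h=\ln n$, and
$$s=\Big\lceil2\ln\frac1{\delta_0}\Big\rceil,\qquad t^*=\Big\lceil\frac8\epsilon\ln\frac n{\delta_0^2}\Big\rceil,\qquad m=2N(t^*s+1).$$

**Algorithm 2 DP-SFS**

1. Run $\mathcal A$ independently $m$ times and keep the outputs with $\chi_D\le3$.
2. Group the outputs that are within distance $b$ of each other. (We show that this is an equivalence relation.) For each group $\Gamma$, let $w_\Gamma$ be its first member. Let $q_\Gamma$ be the largest integer $t\ge0$ such that more than $ts$ members have $\chi_D\le3-t\kappa$.
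3. Choose a group or $\perp$ at random, giving $\Gamma$ weight $e^{\epsilon q_\Gamma/8}$ and $\perp$ weight $m/\delta_0$. If $\perp$ is chosen, return it.
4. Draw $y\sim\mathcal N(\Phi_D(w_\Gamma),\sigma^2I_p)$ and run Step 3 of Algorithm 1.

**Theorem 3.** *Under Assumption 2, if (5) holds and $n\ge mK$, then Algorithm 2 is $(\epsilon,\delta)$-DP.*

**Theorem 4.** *Suppose also that Assumption 1 holds and that $F$ is $(\alpha,0)$-strict saddle with at most $N$ local minima. Then Algorithm 2 returns an $\alpha$-SOSP with probability at least $1-\zeta$. With constant problem parameters, its sample complexity is*
$$\tilde O\Big(\frac{\sqrt p}{\alpha\epsilon}+\frac N{\alpha^3\epsilon}\Big).$$

*Remark 2.* By Proposition 1, this is optimal up to logarithms when $p\ge N^2/\alpha^4$. The computation consists of $m$ solver runs, $m$ defect evaluations, and $J+T$ strongly convex problems over a ball. As in [22], we treat the subproblems as solved exactly.

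## 5 Conclusion

We bounded the sample complexity of privately finding an SOSP in terms of the flatness and crowding of the solution set. For strict saddle risks with nondegenerate minima, the optimal sample complexity is $\tilde\Theta(\sqrt p/(\alpha\epsilon))$, the same as for convex risks. We leave open whether the factor $\sqrt{k+1}$ is necessary, and what the optimal bound is for arbitrary risks.

## Supplementary Material

### A Basic Estimates

*Proof of Lemma 2.* For a unit vector $v$, let $f(t)=\ell(w+tv,x)$ and $u=|f''(0)|$. Since $f''$ is $\rho$-Lipschitz, $2G\ge|f'(u/\rho)-f'(-u/\rho)|\ge u^2/\rho$. ∎

*Proof of Lemma 3.* Strong convexity and optimality of $z$ give $\mu\|u-z\|^2\le\langle\nabla f(u),u-z\rangle$, which proves the first claim. For the second, take $u=z'$ and use $\langle\nabla f'(z'),z'-z\rangle\le0$. ∎

From now on, $D'$ is a neighbor of $D$ or equals $D$, and $F'=L(\cdot,D')$. The gradients of $F$ and $F'$ differ by at most $2G/n$, and their Hessians by at most $2\sqrt{2G\rho}/n$. Since $a\le G$, Weyl's inequality gives
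$$|\chi_D-\chi_{D'}|\le\kappa,\qquad\text{hence}\qquad S_D(t)\subseteq S_{D'}(t+\kappa).\tag{6}$$

Put $\theta=12\cdot2^{-J}b$. For large $C$, (5) gives $1/\kappa\ge1000(\sqrt{p\Lambda}+\Lambda+h)/\epsilon$. Together with the choice of $J$, this yields
$$\beta\kappa\le\frac\epsilon{1000},\qquad\frac{\sqrt\Lambda\,\kappa b}\sigma\le\frac\epsilon{100},\qquad\frac{\theta b}{\sigma^2}\le\frac\epsilon{80},\qquad p\theta^2\le\sigma^2,\qquad\max\{\theta,\kappa b\}\le\frac b4.\tag{7}$$

**Lemma 4.** *Let $\nu,\nu'$ be measures with masses $Z,Z'\in(0,\infty)$. Suppose that $\nu(E)\le e^{\epsilon'}\nu'(E)+\delta'Z$ for all $E$, and likewise with the roles exchanged, where $\delta'<1$. Then $\nu/Z$ is $(2\epsilon',2\delta')$-close to $\nu'/Z'$.*

*Proof.* The exchanged inequality gives $(1-\delta')Z'\le e^{\epsilon'}Z$. Hence $(1-\delta')\nu(E)/Z\le e^{2\epsilon'}\nu'(E)/Z'+\delta'$, and the claim follows. ∎

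### B Flattening, Sampling and Polishing

**Lemma 5 (Flattening).**

1. *If $w\in S_D(5)$, then $\|\Phi_D(w)-w\|\le b/4$.*
2. *If $w\in S_D(5)\cap S_{D'}(5)$, then $\|\Phi_D(w)-\Phi_{D'}(w)\|\le\kappa b$.*
3. *If $c\in S_D(5)$, then $S_D(5)\cap B(c,2b)$ can be partitioned into at most $e^{3kJ^2}$ cells, each of whose images under $\Phi_D$ has diameter at most $\theta$. Two points in one cell are at distance less than $b$.*

*Proof.* Let $\mu=\lambda/4$ and $\tau=1-1/(2J)$, so that $\tau^{-J}\le2$. On $B(w,\gamma/\rho)$ the Hessian of $F$ is at least $-6\gamma I_p$, and $6\gamma\le\mu/(2J)$. Thus each subproblem is $\tau\mu$-strongly convex.

(1) We show by induction that $z_j$ is interior and $\|\nabla F(z_j)\|\le5a\tau^{-j}$. Lemma 3 gives
$$\|z_j-z_{j-1}\|\le5a\tau^{-j}/\mu\le10a/\mu.$$
So $\|z_j-w\|\le10Ja/\mu=\gamma/(10\rho)$, and $z_j$ is interior. Therefore
$$\nabla F(z_j)=\mu(z_{j-1}-z_j),\tag{8}$$
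which completes the induction. Finally, $\gamma/\rho\le b/4$.

(2) By Lemma 3, the trajectories for $D$ and $D'$ satisfy
$$\|z_j-z_j'\|\le\tau^{-1}\big(\|z_{j-1}-z_{j-1}'\|+2G/(n\mu)\big).$$
Hence $\|z_J-z_J'\|\le4JG/(n\mu)=\kappa r/(30000J)\le\kappa b$.

(3) Let $H=\nabla^2F(c)$. Let $P$ project onto its first $k$ eigenvectors, and let $Q=I_p-P$. All trajectories starting in the set stay in $B(c,3b)$. By (8), the difference $d_j$ of two of them satisfies
$$(\mu I_p+\bar H_j)d_j=\mu d_{j-1},$$
where $\bar H_j$ is an average of Hessians along a segment in this ball. In particular, $\|\bar H_j-H\|\le3\rho b=0.03\lambda$.

The projection $Q$ commutes with $H$, and on its range $\mu I_p+H$ is at least $\mu+\lambda-5\gamma\ge\lambda$. Thus $\|Qd_j\|\le\frac14\|d_{j-1}\|+0.03\|d_j\|$, which implies
$$\|d_j\|\le2\|Pd_j\|+\tfrac12\|d_{j-1}\|.$$
Iterating from $\|d_0\|\le4b$ gives
$$\|d_J\|\le4\max_{1\le j\le J}\|Pd_j\|+4b\,2^{-J}.\tag{9}$$

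Partition the $k$-dimensional ball of radius $3b$ into at most $(7\cdot2^J)^k$ pieces of diameter at most $2b\,2^{-J}$. Classify each starting point by the pieces containing $P(z_1-c),\dots,P(z_J-c)$. This gives at most $(7\cdot2^J)^{kJ}\le e^{3kJ^2}$ cells, and (9) is at most $\theta$ within a cell. By part 1, two points in one cell are within $b/2+\theta<b$. ∎

Call $D$ *safe* if $0<V_D(4)\le e^hV_D(2)$. Let $Y_D$ be the set of points within distance $b$ of $S_D(4)$.

**Lemma 6 (Sampling).** *If $D$ is safe, Step 2 of Algorithm 1 is well defined, and $\Pr[y\notin Y_D]\le32\delta_0$. If $D'$ is also safe, the law of $y$ under $D$ is $(2\epsilon/25,64\delta_0)$-close to its law under $D'$.*

*Proof.* Write $W=\omega e^{-\beta\chi_D}$ and $Z=\int f_D$. The function $f_D$ is lower semicontinuous, hence measurable.

*Lower bound on $Z$.* Let $U\subseteq S_D(4)$ be $b$-separated. By Lemma 5(1), the open balls of radius $b/4$ around the points $\Phi_D(w)$, $w\in U$, are disjoint. By (2), each holds at least half the mass of its Gaussian. Hence
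$$\sum_{w\in U}W(w)\le2Z.\tag{10}$$
Applying this to subsets of $S_D(2)$ and using safety gives
$$0<V_D(4)\le2e^{h+2\beta}Z.\tag{11}$$

*Cells.* Choose centers $c_1,c_2,\dots$ greedily: $c_i$ maximizes $W$ among the points of $S_D(4)$ at distance at least $b$ from all earlier centers. Stop if there are no such points. Maximizers exist because these sets are closed and $W$ is continuous, positive and vanishing at infinity. If the sequence is infinite, then $W(c_i)\to0$. So every $w\in S_D(4)$ has a first center $c_i$ at distance less than $b$, and $W(w)\le W(c_i)$. Assign $w$ to that center.

By (6), $S_D(4)\subseteq S_{D'}(5)$. Apply Lemma 5(3) at $c_i$ for both datasets and take the common refinement. This splits the points assigned to $c_i$ into at most $e^{6kJ^2}$ cells. In each cell $A$, fix a point $w_A$ and put
$$z_A=\Phi_D(w_A),\qquad v_A=\Phi_{D'}(w_A)-z_A.$$
Lemma 5(2) gives $\|v_A\|\le\kappa b$.

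Let $\tilde\sigma^2=(1+1/p)\sigma^2$. For $w\in A$, Young's inequality gives
$$\|y-\Phi_D(w)\|^2\ge\frac{\|y-z_A\|^2}{1+1/p}-p\theta^2.$$
With (7), it follows that
$$\phi_\sigma(y-\Phi_D(w))\le e\,\phi_{\tilde\sigma}(y-z_A).\tag{12}$$
Since $\sum_iW(c_i)\le V_D(4)<\infty$ (see Section D for the volume bound), this also shows that $Z<\infty$.

*Privacy loss in one cell.* Call $y$ *good for $A$* if
$$\|y-z_A\|\le b/4\qquad\text{and}\qquad|\langle y-z_A,v_A\rangle|\le2\sigma\sqrt\Lambda\,\|v_A\|.$$
Under $\mathcal N(z_A,\tilde\sigma^2I_p)$, this fails with probability at most $3e^{-\Lambda}$, by (2) and the scalar Gaussian tail bound.

For $w\in A$, the points $\Phi_D(w)$ and $\Phi_{D'}(w)$ are within $\theta$ of $z_A$ and $z_A+v_A$, respectively. For good $y$, expanding the squares gives
$$\|y-\Phi_{D'}(w)\|^2-\|y-\Phi_D(w)\|^2\le4\sigma\sqrt\Lambda\,\kappa b+(\kappa b)^2+2\theta b.$$
If also $\chi_D(w)\le3$, then $w\in S_{D'}(4)$, and its weight changes by a factor of at most $e^{\beta\kappa}$. By (7),
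$$W(w)\,\phi_\sigma(y-\Phi_D(w))\le e^{\epsilon/25}f_{D'}(y).\tag{13}$$

*The remaining terms.* If $w$ is assigned to $c_i$ and $\chi_D(w)>3$, then $W(w)\le\omega(c_i)e^{1-3\beta}$. So by (12), every term of the supremum defining $f_D(y)$ that is not covered by (13) is at most
$$g(y)=e\sum_i\sum_{A\text{ at }c_i}\Big(W(c_i)\,\mathbf 1[y\text{ is not good for }A]+\omega(c_i)e^{1-3\beta}\Big)\phi_{\tilde\sigma}(y-z_A).$$
Therefore $f_D\le e^{\epsilon/25}f_{D'}+g$. By (10), (11) and $\beta=h+\Lambda$,
$$\int g\le e^{1+6kJ^2}\big(6e^{-\Lambda}+2e^{1-\Lambda}\big)Z\le32\delta_0Z.$$

A point outside $Y_D$ is not good for any cell, so $f_D\le g$ there. Taking $D'=D$ proves the first claim. If both datasets are safe, the argument applies in both directions, and Lemma 4 proves the second claim. ∎

**Lemma 7 (Polishing).** *Fix $y\in Y_D$. The output of Step 3 of Algorithm 1 under $D$ is $(\epsilon/2,\delta_0)$-close to its output under $D'$. Under $D$, it is an $\alpha$-SOSP with probability at least $1-\delta_0$.*

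*Proof.* Choose $w\in S_D(4)$ with $\|y-w\|\le b$, and let $\mathcal B=B(y,r/4)$. Since $5\gamma+\rho(b+r/4)\le\lambda/2$, the Hessians of $F$ and $F'$ are at least $-\frac\lambda2I_p$ on $\mathcal B$. So the $i$-th subproblem is $\frac34\mu_i$-strongly convex.

*Privacy.* For a fixed $y_{i-1}$, Lemma 3 shows that the two minimizers differ by at most $3G/(n\mu_i)$. Lemma 1(3) therefore applies with
$$\varphi=O\Big(\frac{G^2T^3(p+\ln(T/\delta_0))}{n^2\alpha^2}\Big)\le\frac{\epsilon^2}{25\ln(1/\delta_0)},$$
where the inequality follows from (5). This proves the first claim.

*Accuracy.* By (2), with probability at least $1-\delta_0$, we have $\mu_i\|\xi_i\|\le\alpha/(200T)$ for all $i$. Assume this event. Let $z_i=y_i-\xi_i$ be the $i$-th minimizer, and put $z_0=w$ and $\xi_0=y-w$. Write $g_i=\|\nabla F(z_i)\|$ and $e_i=\mu_i\|\xi_{i-1}\|$. Then
$$g_0+\sum_{i=1}^Te_i\le4a+2\lambda b+\alpha/100\le\alpha/25.\tag{14}$$

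We show by induction that $z_i$ is interior and $g_i\le2\alpha/25$. Lemma 3 gives
$$\|z_i-z_{i-1}\|\le\frac{4(g_{i-1}+e_i)}{3\mu_i}\le0.16\cdot2^{-i}r.$$
So $\|z_i-y\|\le0.17r$, and $z_i$ is interior. Hence $z_i-z_{i-1}=\xi_{i-1}-\nabla F(z_i)/\mu_i$. If $\bar H$ is the average Hessian between $z_{i-1}$ and $z_i$, this gives
$$(I_p+\bar H/\mu_i)\nabla F(z_i)=\nabla F(z_{i-1})+\bar H\xi_{i-1}.$$
Every eigenvalue $u$ of $\bar H$ satisfies $u\ge-2^{-i-1}\mu_i$, so $|u|/(1+u/\mu_i)\le\mu_i$. Therefore
$$g_i\le(1-2^{-i-1})^{-1}g_{i-1}+e_i.$$
Since $\prod_{i\ge1}(1-2^{-i-1})\ge1/2$, (14) completes the induction.

By Lemma 2 and the choice of $T$, $F$ is $\mu_T$-smooth. Thus $\|\nabla F(y_T)\|\le g_T+\mu_T\|\xi_T\|\le\alpha$. Also $y_T\in\mathcal B$, so $\lambda_1(y_T)\ge-\lambda/2$. ∎

### C Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By (6), if $t\ge1$ satisfies the condition in Step 1 for $D$, then $t-1$ satisfies it for $D'$. So $q$ has sensitivity $1$, and the test is $(\epsilon/4,0)$-DP. Also, $q(D)\ge0$ exactly when $D$ is safe.

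If $q(D)\le0$, the test passes with probability at most $\delta_0$. A failed test returns $\perp$, so the output under $D$ is $(\epsilon/4,\delta_0)$-close to the output under $D'$.

If $q(D)\ge1$, both datasets are safe. Compose the test with Lemmas 6 and 7, and charge the event $y\notin Y_D$ to the additive parameter. The total parameters are
$$\epsilon/4+2\epsilon/25+\epsilon/2\le\epsilon,\qquad(64+32+1)\delta_0\le\delta.\qquad∎$$

*Proof of Theorem 2.* An unsafe dataset yields $\perp$ with probability at least $1-\delta_0$. If a safe dataset passes the test, Lemmas 6 and 7 give an $\alpha$-SOSP except with probability $33\delta_0$. This proves the first claim.

If $\mathcal H\le h$, then for all $0\le t\le1/\kappa$,
$$0<V_D(4+t\kappa)\le V_D(5)\le e^hV_D(1)\le e^hV_D(2-t\kappa).$$
Thus $q(D)=\lfloor1/\kappa\rfloor\ge\frac8\epsilon\ln\frac1{\delta_0}$, and the test fails with probability at most $\delta_0$. The total failure probability is at most $34\delta_0\le\zeta$. ∎

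### D Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* (1) A $b$-separated set has at most $(3jR/b)^p$ points in $B(w^0,jR)$ for $j\ge1$. Using $j^p\le(2p)^pe^{j/2}$, we get, for every $t$ and $k$,
$$V_D(t)\le\sum_{j\ge1}e^{1-j}(3jR/b)^p\le5(6pR/b)^p.$$
Let $w$ minimize the coercive function $F(w)+\frac a2\sqrt{\|w-w^0\|^2+r^2}$. Comparing with $w^0$ gives $\|w-w^0\|\le R$. The added term has gradient norm at most $a/2$ and Hessian norm at most $a/(2r)\le\gamma$. For $k=p$, the optimality conditions therefore give $w\in S_D(1)$. So $V_D(1)\ge1/e$, and the bound follows.

(2) Every exact SOSP lies in $S_D(1)$, and one exists by Assumption 1. Let $U\subseteq S_D(5)$ be $b$-separated. Each point of $U$ is an $(\alpha/5)$-SOSP, so it is within $10a/\lambda\le b$ of an exact SOSP.

Let $U'$ be a maximal $b$-separated set of exact SOSPs. The balls $B(c,2b)$ with $c\in U'$ cover $U$. By Lemma 5(3), each contains at most $e^{3kJ^2}$ points of $U$, and each such point has weight at most $e\,\omega(c)$. Thus $V_D(5)\le e^{3kJ^2+1}V_D(1)$.

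In both parts, the sample bound follows by taking $h$ in (5) to be the stated bound on $\mathcal H$. ∎

*Proof of Proposition 1.* Take $\mathcal X=\{\pm1/\sqrt p\}^p$, $w^0=0$, and
$$\ell(w,x)=2\sqrt{1+\|w\|^2}-\langle x,w\rangle.$$
Assumptions 1 and 2 hold with absolute constants, and $F$ has a unique minimum. If $\bar x$ is the mean of the records, then
$$\nabla F(w)=\frac{2w}{\sqrt{1+\|w\|^2}}-\bar x.$$
When this has norm at most $1/2$, we have $\|w\|^2/(1+\|w\|^2)\le9/16$. Hence $\lambda_1(w)\ge2(7/16)^{3/2}>1/2$, so $F$ is $(\alpha,0)$-strict saddle for small $\alpha$.

From an $\alpha$-SOSP $w$, the vector $2w/\sqrt{1+\|w\|^2}$ estimates $\bar x$ within $\alpha$. By [2, Lemma 5.1], for $\delta=o(1/n)$, every $(\epsilon,\delta)$-DP estimator of $\bar x$ has error $\Omega(\min\{1,\sqrt p/(n\epsilon)\})$ with probability at least $1/3$ on some dataset over this universe. The claim follows. ∎

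### E Proofs of Theorems 3 and 4

Since $k=0$, Lemma 5(3) has a single cell. Thus, for $w,w'\in S_D(5)$,
$$\|w-w'\|\le2b\quad\Longrightarrow\quad\|w-w'\|<b\ \text{ and }\ \|\Phi_D(w)-\Phi_D(w')\|\le\theta.\tag{15}$$
So the relation in Step 2 of Algorithm 2 is transitive, and the groups are well defined.

*Proof of Theorem 3.* Use the same sampled indices and solver coins for $D$ and $D'$. Since $mK\le n$, the changed index is drawn at least $s$ times with probability at most $1/s!\le\delta_0$. Fix any indices and coins outside this event. Then at most $s$ solver outputs differ.

Let $\Gamma$ be a group under $D$ with $q_\Gamma\ge1$. By (6), more than $(q_\Gamma-1)s$ of its members are unchanged and have $\chi_{D'}\le3-(q_\Gamma-1)\kappa$. They lie in one group $\Gamma'$ under $D'$, and $q_{\Gamma'}\ge q_\Gamma-1$. The map $\Gamma\mapsto\Gamma'$ is injective, because members of different groups are more than $b$ apart.

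The points $w_\Gamma$ and $w_{\Gamma'}$ lie in $S_D(4)\cap S_{D'}(4)$ and are within $2b$ of each other. By (15) and Lemma 5(2), the corresponding Gaussian centers are at distance $d\le\theta+\kappa b$. Except with probability $e^{-\Lambda}=\delta_0$, the log-ratio of the two Gaussian densities is at most
$$\frac{\sqrt{2\Lambda}\,d}\sigma+\frac{d^2}{2\sigma^2}\le\frac\epsilon{25},$$
by (7).

Let $\nu$ and $\nu'$ be the unnormalized laws of $y$ on $\mathbb R^p\cup\{\perp\}$, formed with the weights in Step 3, and let $Z$ be the mass of $\nu$. The groups with $q_\Gamma=0$ have total weight at most $m\le\delta_0Z$. Therefore
$$\nu(E)\le e^{\epsilon/8+\epsilon/25}\nu'(E)+2\delta_0Z,$$
and the same holds with the roles exchanged. By Lemma 4, the normalized laws are $(\epsilon/3,4\delta_0)$-close.

By (2) and Lemma 5(1), a sampled $y$ lies outside $Y_D$ with probability at most $\delta_0$. Composing with Lemma 7 and adding the two excluded events gives parameters $(5\epsilon/6,7\delta_0)$. ∎

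*Proof of Theorem 4.* By Hoeffding's inequality, at least $m/2$ runs succeed, except with probability $e^{-m/18}\le\delta_0$. Each successful output is an $(\alpha/5)$-SOSP. By the strict saddle property, it lies in $S_D(1)$ and within $b$ of a local minimum. By (15), successful outputs near the same minimum belong to one group.

Some group therefore has more than $t^*s$ members in $S_D(1)$. Since $h=\ln n$, (5) gives $t^*\kappa\le2$, so this group has $q_\Gamma\ge t^*$. Its weight is at least $n/\delta_0^2\ge m/\delta_0^2$. Hence $\perp$ is chosen with probability at most $\delta_0$.

Whichever group is chosen, $y\in Y_D$ except with probability $\delta_0$, and Lemma 7 then applies. The total failure probability is at most $4\delta_0\le\zeta$. Finally, (5) requires $\tilde O(\sqrt p/(\alpha\epsilon))$ samples, and $mK=\tilde O(N/(\alpha^3\epsilon))$. ∎
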